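# Finding Faithful Subsets: An Inverse Theorem and a Polynomial-Time Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

If a few examples suffice to reproduce full-data training, can such examples be found efficiently? Inane et al. (2026) certify the faithfulness of a subset for Langevin training by a gradient discrepancy, but minimizing this discrepancy is NP-hard. We show that for i.i.d. data the obstacle disappears once weights and a moderately larger budget are allowed. For every distribution, loss and dimension, a polynomial-time selector with budget $m\gtrsim k\log(en/k)$ comes within a factor $O(n/m)$ of the best $k$ of the $n$ examples, up to a small additive term. Error is measured in squared Hellinger distance between training trajectories, and the guarantee holds on all but an exponentially small fraction of training sets. The same selector competes with every other summary of that size, including distilled datasets and decoders that know the distribution. Against these, the factor $n/m$ is optimal. The key is an inverse theorem: a short summary can reproduce training only if the per-example gradients are nearly low rank. We also show that, under a polynomial gradient bound, a run can be replayed exactly from $n^{1-\Omega(1)}$ examples and bits if and only if its trajectory memorizes $n^{1-\Omega(1)}$ bits.

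## 1 Introduction

Data selection replaces a training set $S=(Z_1,\dots,Z_n)$ by a small part of it. Inane, Haghifam, Dziugaite and Mitliagkas (2026) showed that competing with the subset of least population risk can require far more than $n$ validation examples. They proposed instead to seek a *faithful* subset, on which training has nearly the same law as training on $S$. For the Unadjusted Langevin Algorithm (ULA), they bound the divergence between the two laws by a trajectory gradient discrepancy $G_T$, which can be estimated without validation data.

This trades a statistical obstacle for a computational one. Minimizing $G_T$ is NP-hard, and the only bound known for the output of their local search is the value of its starting point. Better guarantees are available when gradients or kernels are close to low rank (Hayakawa et al., 2022; Carrell et al., 2025; Cohen-Addad et al., 2026). But low rank is only a sufficient condition. Among exponentially many subsets, one might be faithful because of cancellations that no spectral method can see. A synthetic dataset (Cazenavette et al., 2022) might do better still.

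We therefore ask two questions. **(1)** When a faithful subset, or any other faithful summary, exists, can a comparably faithful subset be found in polynomial time? **(2)** Inane et al. suggest that selection is tied to memorization. Is memorization the only reason that examples must be kept?

### CONTRIBUTIONS

- **An efficient selector that competes with every summary.** Consider any way of summarizing $S$ by $k$ examples and $b$ bits, and let $\mathrm{OPT}(S)$ be its least error. With budget $m\gtrsim b+k\log(en/k)$, our selector returns a weighted subset with error
$$O\Big(\frac nm\,\mathrm{OPT}(S)\Big)+\text{a small additive term}$$
(Theorem 2.1). No convexity, smoothness, boundedness or rank assumption is made.

- **An inverse theorem.** On all but an exponentially small fraction of samples, the error of every short summary is bounded below by a spectral tail of the gradients (Theorem 3.1). This holds even though the gradients are evaluated along a random trajectory that depends on the whole sample.

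- **Selection and memorization.** The effective rank of the gradients along a run is, in expectation, $O(\kappa+1)$, where $\kappa$ is the conditional mutual information of the trajectory. Up to logarithms, the cost of replaying the run exactly lies between $\kappa$ and $\sqrt{n(\kappa+1)}$ (Theorem 5.1).

## 2 Competing with the Best Summary

A *noisy gradient learner* consists of a law for an initial state $Y_0$ and measurable maps $g_t(y_{<t},z)\in\mathbb R^d$, for $t=1,\dots,T$. Given $S$ and a probability vector $w\in\mathbb R^n$, it generates
$$Y_t=\sum_{i=1}^n w_i\,g_t(Y_{<t},Z_i)+\xi_t,\qquad \xi_t\overset{\text{i.i.d.}}{\sim}\mathcal N(0,I_d).\tag{1}$$
The trained model is any function of the trajectory $Y=(Y_0,\dots,Y_T)$. We write $\mathsf P_w$ for the law of $Y$, and $\mathsf P_S$ for its law under the uniform weights $\bar w=\mathbf 1/n$. A *weighted subset of size $m$* is a $w$ with at most $m$ nonzero entries, as in CRAIG and GRAD-MATCH (Mirzasoleiman et al., 2020; Killamsetty et al., 2021).

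ULA with step sizes $h_t$ and inverse temperatures $\beta_t$ is the case
$$g_t=\sqrt{\beta_th_t/2}\;\nabla\ell(\theta_{t-1},z),\qquad \theta_t=\theta_{t-1}-\sqrt{2h_t/\beta_t}\;Y_t,\qquad\theta_0=Y_0.$$
The model also covers per-example clipping, and momentum or Adam applied to the noisy gradients.

Let $\Gamma(y)\in\mathbb R^{Td\times n}$ be the matrix whose $i$-th column stacks the vectors $g_t(y_{<t},Z_i)$. We measure error by the squared Hellinger distance $H^2(\mathsf P,\mathsf Q)=1-\int\sqrt{d\mathsf P\,d\mathsf Q}$. The discrepancy of Inane et al. is
$$G_T(w)=\tfrac12\,\mathbb E_{Y\sim\mathsf P_S}\|\Gamma(Y)(w-\bar w)\|^2=\mathrm{KL}(\mathsf P_S\|\mathsf P_w)\ \ge\ 2H^2(\mathsf P_S,\mathsf P_w).$$
Total variation is at most $\sqrt2\,H$, so $H$ controls every bounded query of the trained model.

A *message* for $S$ is an unordered collection of at most $k\le n$ of its examples, together with $b$ bits. A *decoder* assigns a law $\mathsf Q_W$ on trajectories to each message $W$. It is fixed before $S$ is drawn, but it may know the data distribution and need not be computable. Its *size* and its *least error* are
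$$s:=b+k\log(2en/k),\qquad \mathrm{OPT}(S):=\min_{W\text{ a message for }S}H^2(\mathsf P_S,\mathsf Q_W),$$
with $s=b$ when $k=0$.

**Theorem 2.1.** *There is a universal constant $C$ with the following property. Fix a noisy gradient learner, a distribution $\mathcal D$, a decoder of size $s$, and integers $N\ge1$ and $C(s+1)\le m\le n$. With probability at least $1-e^{-m/C}$ over $S\sim\mathcal D^n$, Algorithm 1 returns a weighted subset $w$ of size $m$ with*
$$\mathbb E\big[H^2(\mathsf P_S,\mathsf P_w)\,\big|\,S\big]\ \le\ C\Big(\frac nm\,\mathrm{OPT}(S)+\frac mN+e^{-m/C}\Big).$$
*The algorithm knows neither $\mathcal D$ nor the decoder. It uses $N$ full-data runs and an expected $\mathrm{poly}(n,N,T,d)$ further operations.*

The theorem has the following consequences.

**The best subset can be approximated.** Let the decoder train on the $k=\lambda n$ examples it receives. Then $\mathrm{OPT}(S)$ is at most the optimum of the NP-hard program of Inane et al. For small $\lambda$, our selector keeps an $O(\lambda\log(e/\lambda))$ fraction of the data and comes within a factor $O(1/\lambda)$ of that optimum, up to the additive terms. Neither factor depends on $n$, $d$, $T$ or the loss.

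**Synthetic data has a limited advantage.** If a distilled dataset stored in $b$ bits reproduces the trajectory, then $m=O(b)$ weighted real examples reproduce it too, with the loss stated in the theorem.

**The certificate becomes two-sided.** The error of a weighted subset can be estimated up to constants from full-data runs (Lemma B.1). If our selector's expected error $\varepsilon$ is well above the additive terms, then every message has error $\Omega(\varepsilon m/n)$.

**Tightness.** Three features of the theorem are necessary. The examples are in Appendix G.

**Proposition 2.2.** *Let $m\le n/2$ and $\eta>0$. Each of the following holds with probability $1-O(n^{-2})$ for some one-step learner and some distribution.*

*(a) A decoder of size $0$ has $\mathrm{OPT}(S)\le m/(8n)$, yet every weighted subset of size $m$ has error at least $1/17$.*

*(b) The final model is within total variation $\eta$ of a fixed law, yet every weighted subset of size $m$ changes its law by at least $1-2\eta$. So the competitor must be asked to reproduce the trajectory.*

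*(c) For prime $n$, a decoder of size $O(\log n)$ has $\mathrm{OPT}(S)=0$, yet every equally weighted proper subset has error at least $1-\eta$.*

**Remark 2.3 (beyond i.i.d. data).** The proof of Theorem 2.1 uses only that $S$ is half of an exchangeable sequence of length $2n$. It therefore applies to a uniformly random half of an arbitrary dataset.

## 3 Statistical Limits of Faithful Summaries

Which property of $S$ governs faithful selection? A *probe* is the random vector
$$\varphi=\Gamma(Y)^\top\gamma\in\mathbb R^n,\qquad Y\sim\mathsf P_S,\quad\gamma\sim\mathcal N(0,I_{Td})\ \text{independent}.$$
It records one number per example and is computed during one full-data run. Define the *gradient width*
$$\rho_r(S):=\min_{\dim E\le r}\ \mathbb E\Big[1\wedge\frac{\mathrm{dist}(\varphi,E)^2}{n^2}\Big],$$
where $E$ ranges over subspaces of $\mathbb R^n$. Without the truncation at $1$, this would be the sum of all but the top $r$ eigenvalues of $\mathbb E[\Gamma^\top\Gamma]/n^2$. The truncation keeps rare trajectories with large gradients from dominating.

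We also need the conditional mutual information (CMI) of Steinke and Zakynthinou (2020). Draw a supersample $\tilde Z=(Z_i^+,Z_i^-)_{i\le n}\sim\mathcal D^{2n}$ and independent uniform signs $U\in\{\pm1\}^n$, and let $S=(Z_i^{U_i})_{i\le n}$. The CMI of a randomized function $W$ of $S$ is $I(U;W\mid\tilde Z)$.

**Theorem 3.1 (Inverse theorem).** *For every learner, distribution and integer $r\ge1$, every decoder of size $s$ satisfies*
$$\Pr\big(\rho_r(S)>C\cdot\mathrm{OPT}(S)\big)\le Ce^{\,s-r/C}.$$
*Moreover, if $W$ is any randomized function of $S$ with CMI $\kappa$, and $\mathsf Q_W$ is any law determined by $W$, then*
$$\Pr\big(\rho_r(S)>C\,H^2(\mathsf P_S,\mathsf Q_W)\big)\le C(\kappa+1)/r.$$

*Proof overview.* Fix the supersample. It offers at most $e^s$ messages, so a typical message serves a dense set of sign vectors. The samples served by one message have nearly the same trajectory law. Hence, along a typical trajectory of one of them, all have nearly the same average gradient. Average gradients are affine in the signs, so we obtain linear forms that are concentrated on a dense subset of the cube.

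The difficulty is that these forms change with the trajectory, while the selector needs one subspace for all trajectories. We show that *all* forms that are concentrated on a set of density $e^{-D}$ lie near a single subspace of dimension $O(D+1)$ (Lemma C.1).

This controls the differences between the gradients of paired examples. To control the gradients themselves, we pair the examples in three ways whose union is an expander. The full proof is in Appendix C.

**Relation to prior work.** Bach (2017) proves a spectral lower bound for approximating a whole function class by a fixed family. Campbell (2024) shows that Bayesian coresets need $d$ points under regularity conditions. Attias et al. (2024) prove CMI and compression lower bounds for specific convex problems. Theorem 3.1 applies to every distribution and to summaries chosen after seeing the sample.

Counting messages on a supersample is the standard argument for compression schemes, and the idea that accurate linear answers reveal the signs goes back to Dinur and Nissim (2003). Lemma C.1 resembles the lemma of Chang (2002), with concentrated real linear forms in place of biased characters.

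## 4 Polynomial-Time Selection

The selector first learns a subspace from probes, and then removes examples while keeping the averages of all vectors in that subspace unchanged. For $M\succeq0$, write $\mathrm{df}(M)=\operatorname{tr}M(M+I)^{-1}$.

> **Algorithm 1: Selection from probes.** Input: $S$, a budget $4\le m\le n$, and $N\ge1$.
> 1. Draw independent probes $\varphi^1,\dots,\varphi^N$, and set $M_j=\frac1{nm}\sum_{i\le j}\varphi^i(\varphi^i)^\top$.
> 2. Let $J$ be the largest $j\in\{0,\dots,N\}$ with $\mathrm{df}(M_j)\le m/8$.
> 3. Let $E$ be spanned by $\mathbf 1$ and the eigenvectors of $M_J$ with eigenvalue above $1$.
> 4. Return $\mathrm{Sparsify}(E)$.

> **Algorithm 2: $\mathrm{Sparsify}(E)$.**
> 1. Set $w\leftarrow\bar w$ and $\tau\leftarrow0$.
> 2. If $w$ has at most $m$ nonzero entries, return $w$.
> 3. Let $\langle a,a'\rangle_w=\sum_iw_ia_ia'_i$. Find a basis $a^1,\dots,a^h$ of $\{a\in\mathbb R^{\operatorname{supp}w}:\langle a,e\rangle_w=0\ \forall e\in E\}$ that is orthonormal for this inner product. Set $\delta=1/\sum_j\|a^j\|_\infty^2$.
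> 4. If $\tau+\delta>182/m$, restart from line 1.
> 5. Draw $j$ with probability $\delta\|a^j\|_\infty^2$, and one uniform sign $\pm$. Set $w_i\leftarrow w_i(1\pm a^j_i/\|a^j\|_\infty)$ on the support of $w$, and $\tau\leftarrow\tau+\delta$. Go to line 2.

**Overview of the algorithms.** A single probe raises $\mathrm{df}$ by at most one, however large it is, so atypical runs use little of the budget. At most $2\,\mathrm{df}(M_J)\le m/4$ eigenvalues exceed $1$, so $\dim E\le m/2$. Algorithm 2 is a martingale walk on the weights, and the clock $\tau$ bounds the variance it has added in any direction. The next two statements are proved in Appendix D.

**Lemma 4.1.** *Let $\mathbf 1\in E$ and $\dim E\le m/2$. After an expected $O(n)$ iterations, $\mathrm{Sparsify}(E)$ returns a weighted subset of size $m$ such that, for every $v\in\mathbb R^n$,*
$$\mathbb E\langle v,w-\bar w\rangle^2\le\frac{364}{nm}\,\mathrm{dist}(v,E)^2.$$

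**Proposition 4.2.** *For every fixed $S$, the output of Algorithm 1 satisfies*
$$\mathbb E\,H^2(\mathsf P_S,\mathsf P_w)\le C\Big(\frac nm\,\rho_{\lfloor m/16\rfloor}(S)+\frac mN+e^{-m/32}\Big).$$

*Proof of Theorem 2.1.* Apply Theorem 3.1 with $r=\lfloor m/16\rfloor$. If $m\ge C(s+1)$ with $C$ large, its failure probability is at most $e^{-m/C}$. Outside the failure event, substitute into Proposition 4.2. ∎

For strongly convex problems, neither noise nor trajectories are needed, and we can compete with any description of the final model. The next result applies to any optimizer that reaches the minimizer. It is proved in Appendix E.

**Theorem 4.3 (Noise-free training).** *Let every $\ell(\cdot,z)$ be $\alpha$-strongly convex on $\mathbb R^d$ with $L$-Lipschitz gradient. Let $\theta_w$ minimize $\sum_iw_i\ell(\cdot,Z_i)$, and put $\theta_S=\theta_{\bar w}$. Fix a decoder of size $s$ that maps messages to parameters $\theta_W$, and let $C(s+1)\le m\le n$.*

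*Let $E$ be spanned by $\mathbf 1$ and the top $\lfloor m/2\rfloor-1$ right singular vectors of the matrix with columns $\nabla\ell(\theta_S,Z_i)$. With probability at least $1-e^{-m/C}$ over $S$, the weights $w=\mathrm{Sparsify}(E)$ satisfy*
$$\mathbb E\big[\|\theta_w-\theta_S\|^2\,\big|\,S\big]\le C\,\frac{L^2}{\alpha^2}\,\frac nm\,\min_W\|\theta_W-\theta_S\|^2.$$

**Relation to prior work.** Hayakawa et al. (2022) match leading eigenfunctions exactly with positive weights. Algorithm 2 is a variant of balanced sampling (Deville and Tillé, 2004) and of the rounding walks of Lovett and Meka (2015) and Bansal (2019). The analysis of Algorithm 1 adapts the leave-one-out argument for leverage scores of Cohen et al. (2015). The comparison with the best summary comes from Theorem 3.1.

## 5 Selection and Memorization

Compression implies low CMI (Steinke and Zakynthinou, 2020). We prove a converse for noisy gradient learners, in which the decoder is the learner itself.

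Let $\omega_1,\omega_2,\dots$ be public seeds, that is, i.i.d. copies of $(Y_0,\xi_1,\dots,\xi_T)$ independent of the data. A *replay scheme* sees $S$ and the seeds, and may use private randomness. It outputs rational weights $w$ and an index $J$ such that, for every $S$, running (1) with weights $w$ and seed $\omega_J$ gives a trajectory with law exactly $\mathsf P_S$.

The cost of a scheme is the number of retained examples plus the number of bits in a prefix-free encoding of the weights and $J$. Let $\mathrm{Cost}$ be the infimum of the expected cost for $S\sim\mathcal D^n$. For a matrix $V$ with singular values $\sigma_j$, define the effective rank $\mathrm{erk}(V)=\sum_j1\wedge\sigma_j^2$.

**Theorem 5.1.** *Let $\kappa=I(U;Y\mid\tilde Z)$ be the CMI of the full-data trajectory, and let $n\ge2$.*

*(i) $\mathbb E\,\mathrm{erk}(\Gamma(Y)/n)\le C(\kappa+1)$.*

*(ii) If the columns of $\Gamma$ always have norm at most $\Lambda$, where $\Lambda\ge1$, then*
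$$\frac{\kappa}{C\log n}\ \le\ \mathrm{Cost}\ \le\ C\sqrt{n(\kappa+1)}\,\log(n\Lambda).$$

In particular, for $\Lambda\le\mathrm{poly}(n)$, the cost is at most $n^{1-\Omega(1)}$ if and only if $\kappa$ is. Part (i) bounds memorization from *below* by a quantity observed during training, which complements the upper bounds of Haghifam et al. (2020). Encoding a model by a seed index is an idea from model compression (Havasi et al., 2019). Here the candidates come from training on a subset, and part (i) keeps the index short. The proof is in Appendix F.

## 6 Discussion and Limitations

For population risk, Inane et al. showed that a good subset may exist and still be impossible to identify. Faithfulness behaves differently. On random data, a faithful summary forces the gradients to be nearly low rank, and that structure can be found and used efficiently.

The results have limits. The constants are not optimized, so Theorem 2.1 is informative only when the competitor is a small fraction of the data. Additive error $\varepsilon$ takes order $m/\varepsilon$ full-data runs, and we report no experiments. The learner (1) uses full-batch gradients with injected noise, and minibatch trajectories remain open. The replay in Theorem 5.1 uses a chosen seed, and we have no efficient way to find it. Finally, the factor $n/m$ is optimal against general summaries, but we do not know the best factor against subsets alone.

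## A Notation

Logarithms are natural, and $C$ denotes a universal constant that may change between occurrences. The map $x\mapsto1\wedge x$ is concave and subadditive on $[0,\infty)$, and $1\wedge cx\le c(1\wedge x)$ for $c\ge1$. We write $\Pi_E^\perp$ for the projection onto $E^\perp$.

For a supersample and $\sigma\in\{\pm1\}^n$, let $S_\sigma=(Z_i^{\sigma_i})_i$. Thus $S=S_U$, and $S'=S_{-U}$ is the ghost sample. The matrices $\Gamma'$ and $\Gamma^\pm$ are defined like $\Gamma$, from $S'$ and $(Z_i^\pm)_i$. All minima over subspaces are minima of continuous functions on compact Grassmannians, so they are attained and measurable.

We use the following consequence of data processing: for every event $\mathcal F$,
$$\mathrm{KL}(\nu\|\nu')\ge\nu(\mathcal F)\log\frac1{\nu'(\mathcal F)}-\log2.\tag{2}$$

## B Hellinger Distance Between Trajectories

The next lemma is a discrete form of the Hellinger process bounds in Jacod and Shiryaev (2003).

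**Lemma B.1.** *Let $\mathsf P$ and $\mathsf Q$ be laws of the form (1), possibly on different samples, with the same initial law and with drifts that differ by $\delta_t(y_{<t})$. Put $A=\sum_t\|\delta_t\|^2$. Then*
$$\tfrac1{36}\,\mathbb E_{\mathsf P}[1\wedge A]\le H^2(\mathsf P,\mathsf Q)\le2\,\mathbb E_{\mathsf P}[1\wedge A].$$

*Proof.* Let $p,q$ be the densities, and let $\bar p$ be the density of the process with the average drift. Completing the square at each step gives $\sqrt{pq}=e^{-A/8}\bar p$. Hence $H^2=\int f\bar p$, where $f=1-e^{-A/8}\ge(1\wedge A)/9$. Since
$$p\le2\sqrt{pq}+(\sqrt p-\sqrt q)^2\le2\bar p+(\sqrt p-\sqrt q)^2,$$
we get $\int fp\le4H^2$. This is the lower bound.

For the upper bound, let $\mathsf Q'$ use the drift of $\mathsf Q$ at step $t$ if $\sum_{j\le t}\|\delta_j\|^2\le1$, and the drift of $\mathsf P$ otherwise. This condition depends only on $y_{<t}$. By the chain rule,
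$$2H^2(\mathsf P,\mathsf Q')\le\mathrm{KL}(\mathsf P\|\mathsf Q')\le\tfrac12\mathbb E_{\mathsf P}[1\wedge A].$$
On $\{A\le1\}$ the density $q'$ equals $q$. Everywhere, $\sqrt{pq'}\le\frac32p+\frac12(\sqrt p-\sqrt{q'})^2$. Therefore
$$H^2(\mathsf P,\mathsf Q)\le H^2(\mathsf P,\mathsf Q')+\int_{A>1}\sqrt{pq'}\le2H^2(\mathsf P,\mathsf Q')+\tfrac32\mathsf P(A>1)\le2\,\mathbb E_{\mathsf P}[1\wedge A].\qquad∎$$

We pass between vectors and probes using
$$\tfrac13(1\wedge\|x\|^2)\le\mathbb E_\gamma[1\wedge\langle\gamma,x\rangle^2]\le1\wedge\|x\|^2.\tag{3}$$
The upper bound is Jensen's inequality. For the lower bound, put $a=1\wedge\|x\|^2$ and shrink $x$ to squared norm $2a/3$. Then $1\wedge t\ge t-t^2/4$ and the Gaussian fourth moment give an expectation of at least $2a/3-a^2/3\ge a/3$.

## C Proof of the Inverse Theorem

### C.1 Concentrated linear forms on the cube

**Lemma C.1.** *There is a universal $K$ such that the following holds. Let $\nu$ be a distribution on $\{\pm1\}^n$, and let $D=\mathrm{KL}(\nu\|\mathrm{unif})$. There is a subspace $E$ with $\dim E\le K(D+1)$ such that, for all $v\in\mathbb R^n$ and $b\in\mathbb R$,*
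$$1\wedge\mathrm{dist}(v,E)^2\le K\,\mathbb E_{U\sim\nu}\big[1\wedge(\langle v,U\rangle-b)^2\big].\tag{4}$$
*The same inequality holds with both truncations removed.*

*Proof.* Let $\Pi$ be an orthogonal projection of rank $q$. The Hanson–Wright inequality (Rudelson and Vershynin, 2013, Theorem 1.1) gives a universal $c\in(0,1)$ such that
$$\Pr\big(\big|\|\Pi X\|^2-\mathbb E\|\Pi X\|^2\big|\ge q\big)\le2e^{-2cq}$$
whenever $X$ has independent centered coordinates bounded by $2$. Take $X=U-U'$ for independent uniform sign vectors, so that $\mathbb E\|\Pi X\|^2=2q$. If $\Pi U$ and $\Pi U'$ are both within $\sqrt q/2$ of one point, then $\|\Pi X\|^2\le q$. Hence
$$\Pr_{\rm unif}\big(\|\Pi(U-x)\|^2\le q/4\big)\le2e^{-cq}\quad\text{for all }x\in\mathbb R^n.\tag{5}$$

Fix $\eta\in(0,1/4)$ such that the binary entropy of $2\eta$ is at most $c/8$. Call $v$ *concentrated* if $\nu(|\langle v,U\rangle-b_v|>1)\le\eta$ for some $b_v$. Let $r=\lceil16(D+2)/c\rceil$. If $r>n$, take $E=\mathbb R^n$. Otherwise we claim that some subspace $E$ of dimension $r-1$ is within distance $4$ of every concentrated vector.

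Suppose not. By compactness of the Grassmannian, there is a finite set of concentrated vectors such that every $(r-1)$-dimensional subspace is at distance more than $4$ from one of them. Choose $v_1,\dots,v_r$ in this set to span a parallelepiped of maximal volume. The volume is positive. By maximality, each $v_j$ is at distance more than $4$ from the span of the others.

For $J\subseteq[r]$, let $V_J$ be the matrix with rows $v_j$, $j\in J$. The $j$-th diagonal entry of $(V_JV_J^\top)^{-1}$ is the inverse squared distance from $v_j$ to the span of the other rows, so the trace is at most $|J|/16$. Thus $V_J$ has $q\ge|J|/2$ squared singular values that are at least $8$. Let $\Pi$ project onto the corresponding right singular vectors, and choose $x$ with $\langle v_j,x\rangle=b_{v_j}$ for all $j$. If $|\langle v_j,U\rangle-b_{v_j}|\le1$ for all $j\in J$, then
$$\|\Pi(U-x)\|^2\le\tfrac18\|V_J(U-x)\|^2\le|J|/8\le q/4.$$
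By (5), this event has uniform probability at most $2e^{-c|J|/2}$.

Let $\mathcal F$ be the event that at most $2\eta r$ of the $r$ constraints $|\langle v_j,U\rangle-b_{v_j}|\le1$ fail. Markov's inequality gives $\nu(\mathcal F)\ge1/2$. A union bound over the sets $J$ of size $r-\lfloor2\eta r\rfloor\ge r/2$ gives $\mathrm{unif}(\mathcal F)\le e^{cr/8}\cdot2e^{-cr/4}$. By (2),
$$D\ge cr/16-\tfrac32\log2>D.$$
This contradiction proves the claim.

Now let $f$ be the expectation in (4). If $f\ge\eta$, then (4) holds with $K=1/\eta$. Otherwise take any $t\in(0,1]$ with $t^2\ge f/\eta$. Then $\nu(|\langle v,U\rangle-b|>t)\le f/t^2\le\eta$, so $v/t$ is concentrated and $\mathrm{dist}(v,E)\le4t$. Hence $\mathrm{dist}(v,E)^2\le16f/\eta$, and $K=\max\{32/c,16/\eta\}$ suffices.

To remove the truncations, apply (4) to $(tv,tb)$ for small enough $t>0$. ∎

### C.2 From pairs to samples

For a permutation $\pi$, write $(x'_\pi)_i=x'_{\pi(i)}$.

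**Lemma C.2.** *For every $n$ there are permutations $\pi_1,\pi_2,\pi_3$ of $[n]$ with the following property. For all subspaces $F_1,F_2,F_3\subseteq\mathbb R^n$ there is a subspace $E$ with $\dim E\le1+\sum_a\dim F_a$ such that*
$$\mathrm{dist}(x,E)^2\le24\sum_{a=1}^3\mathrm{dist}\Big(\frac{x-x'_{\pi_a}}2,F_a\Big)^2\qquad\text{for all }x,x'\in\mathbb R^n.$$

*Proof.* By Marcus et al. (2015, Theorem 1.1), some union of three perfect matchings between two copies of $[n]$ has all adjacency eigenvalues in $[-2\sqrt2,2\sqrt2]$, apart from one eigenvalue $3$ and one eigenvalue $-3$. Let $\pi_a$ be these matchings, and define $B(x,x')=(x-x'_{\pi_a})_{a\le3}$.

The matrix $B^\top B$ is the Laplacian of the graph. Its kernel consists of the constant vectors, and its other eigenvalues are at least $3-2\sqrt2>1/6$. So the pseudoinverse satisfies $\|B^+\|^2\le6$, and $B^+B$ subtracts the mean. Put $E'=B^+(F_1\oplus F_2\oplus F_3)+\mathbb R\mathbf 1$. Then
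$$\mathrm{dist}\big((x,x'),E'\big)^2\le6\sum_a\mathrm{dist}(x-x'_{\pi_a},F_a)^2.$$
Let $E$ be the projection of $E'$ onto the first $n$ coordinates. ∎

### C.3 Main argument

For $Y\sim\mathsf P_S$ and an independent $\gamma$, let $\varphi=\Gamma(Y)^\top\gamma$ and $\varphi'=\Gamma'(Y)^\top\gamma$. Define
$$\psi_q(S,S')=\min_{\dim F\le q}\mathbb E\Big[1\wedge\mathrm{dist}\Big(\frac{\varphi-\varphi'}{2n},F\Big)^2\Big].$$

**Lemma C.3.** *For every fixed supersample and every law $\mathsf Q$, the set*
$$\mathcal B=\big\{\sigma:\ \psi_q(S_\sigma,S_{-\sigma})>144K\,H^2(\mathsf P_{S_\sigma},\mathsf Q)\big\}$$
*has density at most $e^{1-q/K}$ in the cube.*

*Proof.* Suppose the density is larger. Lemma C.1, applied to the uniform distribution on $\mathcal B$, gives a subspace $E$ with $\dim E\le q$. Choose $\sigma\in\mathcal B$ to maximize $\varepsilon=H^2(\mathsf P_{S_\sigma},\mathsf Q)$. By the triangle inequality for $H$, we have $H^2(\mathsf P_{S_\sigma},\mathsf P_{S_{\sigma'}})\le4\varepsilon$ for every $\sigma'\in\mathcal B$.

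Let $V(y)=(\Gamma^+(y)-\Gamma^-(y))/(2n)$. The stacked drifts of these two laws differ by $V(y)(\sigma'-\sigma)$. Draw $Y\sim\mathsf P_{S_\sigma}$ and put $v=V(Y)^\top\gamma$. Lemma B.1 and (3) give
$$\mathbb E\big[1\wedge\langle v,\sigma'-\sigma\rangle^2\big]\le144\varepsilon\qquad\text{for every }\sigma'\in\mathcal B.$$
The law of $v$ does not depend on $\sigma'$. Average over $\sigma'\in\mathcal B$, and apply (4) to each value of $v$ with $b=\langle v,\sigma\rangle$. This yields $\mathbb E[1\wedge\mathrm{dist}(v,E)^2]\le144K\varepsilon$.

For the pair $(S_\sigma,S_{-\sigma})$ we have $(\varphi-\varphi')/(2n)=\mathrm{diag}(\sigma)v$. Taking $F=\mathrm{diag}(\sigma)E$ shows that $\psi_q(S_\sigma,S_{-\sigma})\le144K\varepsilon$, contradicting $\sigma\in\mathcal B$. ∎

*Proof of Theorem 3.1.* Let $q=\lfloor(r-1)/3\rfloor$. Lemma C.2 gives, for every $S$ and $S'$,
$$\rho_r(S)\le24\sum_{a=1}^3\psi_q(S,S'_{\pi_a}).\tag{6}$$
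A supersample offers at most $2^b\sum_{j\le k}\binom{2n}j\le e^s$ messages. By Lemma C.3 and a union bound,
$$\Pr\big(\psi_q(S,S')>144K\,\mathrm{OPT}(S)\big)\le e^{s+1-q/K}.$$
Each pair $(S,S'_{\pi_a})$ has the same law as $(S,S')$. A union bound over $a$ and (6) prove the first claim.

For the second claim, consider the event $\psi_q(S,S')>144K\,H^2(\mathsf P_S,\mathsf Q_W)$. If $U$ were independent of $(\tilde Z,W)$, Lemma C.3 would bound its probability by $e^{1-q/K}$. The true joint law has divergence $\kappa$ from that product law. By (2), the true probability is at most $(\kappa+\log2)/(q/K-1)$ when $q>K$. Each triple $(S,S'_{\pi_a},W)$ has the same law as $(S,S',W)$, so (6) applies as before. For $q\le2K$ the claim is trivial once $C$ is large. ∎

## D Analysis of the Algorithms

### D.1 Proof of Lemma 4.1

Each step keeps $w$ nonnegative and changes it by a vector orthogonal to $E$. Since $\mathbf 1\in E$, it remains a probability vector. The step has mean zero, and with probability at least $1/2$ it sets a weight to zero. So one attempt takes at most $2n$ steps in expectation.

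*The clock.* Consider the walk without line 4. Let $f>m$ be the current support size, so that $h\ge f-m/2\ge f/2$. Let $\Phi=\sum_i\sqrt{w_i}\le\sqrt f$.

The numbers $p_i=w_i\sum_j(a_i^j)^2$ form the diagonal of a projection of rank $h$, so they lie in $[0,1]$ and sum to $h$. For $|t|\le1$ we have $\frac12(\sqrt{1+t}+\sqrt{1-t})\le1-t^2/8$. By this inequality and Cauchy–Schwarz, the expected decrease of $\Phi$ in one step is at least
$$\frac\delta8\sum_i\frac{p_i}{\sqrt{w_i}}\ \ge\ \frac\delta8\cdot\frac{h^2}{\sum_ip_i\sqrt{w_i}}\ \ge\ \frac{\delta f^{3/2}}{32}.$$
The steps with $f_0<f\le2f_0$ form an interval of time, at whose start $\Phi\le\sqrt{2f_0}$. They therefore add at most $32\sqrt2/f_0$ to $\tau$ in expectation. Summing over $f_0=m,2m,4m,\dots$ bounds the expected final clock by $91/m$. By Markov's inequality, an attempt succeeds with probability at least $1/2$.

*The variance.* Let $w^t$ be the states of one attempt, and let $w^{\rm end}$ be its last state, whether or not it succeeds. Put $X_t=\sum_iw^t_iv_i^2$, a bounded martingale. By Bessel's inequality, step $t$ changes $\langle v,w\rangle$ with conditional variance
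$$\delta_t\sum_j\langle v,a^j\rangle_{w^t}^2\le\delta_tX_t.$$
Both $\delta_t$ and the decision to take step $t$ are determined before that step. Summing over the steps taken,
$$\mathbb E\langle v,w^{\rm end}-\bar w\rangle^2\le\mathbb E\sum_t\delta_tX_t=\mathbb E\Big[X_{\rm end}\sum_t\delta_t\Big]\le\frac{182}m\cdot\frac{\|v\|^2}n.$$
Conditioning on success at most doubles this bound. Since $w-\bar w\perp E$, we may replace $v$ by $\Pi_E^\perp v$. ∎

### D.2 Proof of Proposition 4.2

Let $r=\lfloor m/16\rfloor$ and $\rho=(n/m)\rho_r(S)$, and let $E^\star$ attain $\rho_r(S)$. Put $x^i=\varphi^i/\sqrt{nm}$ and $X_i=1\wedge\mathrm{dist}(x^i,E^\star)^2$. The $X_i$ are independent, lie in $[0,1]$, and have mean at most $\rho$.

By the Sherman–Morrison formula,
$$\mathrm{df}(M+aa^\top)-\mathrm{df}(M)=\frac{a^\top(M+I)^{-2}a}{1+a^\top(M+I)^{-1}a}\in\big[0,\,1\wedge\|a\|^2\big].$$
Together with Cauchy interlacing, this gives
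$$\mathrm{df}(M_j)\le r+\mathrm{df}\big(\Pi^\perp_{E^\star}M_j\Pi^\perp_{E^\star}\big)\le r+\sum_{i\le j}X_i.\tag{7}$$
Let $j_0=\min\{N,\lfloor m/(64\rho)\rfloor\}$, with $j_0=N$ if $\rho=0$. If $J<j_0$, then (7) forces $\sum_{i\le j_0}X_i>m/16$. Since $\mathbb Ee^{X_i}\le e^{(e-1)\rho}$,
$$\Pr(J<j_0)\le e^{-m/16+(e-1)m/64}\le e^{-m/32}.$$

Let $\varphi$ be a fresh probe, $x=\varphi/\sqrt{nm}$, and $\zeta=x^\top(M_{j_0}+I)^{-1}x$. If $J\ge j_0$, then
$$\mathrm{dist}(x,E)^2\le2x^\top(M_J+I)^{-1}x\le2\zeta.$$
We have $\zeta/(1+\zeta)=x^\top(M_{j_0}+xx^\top+I)^{-1}x$. The vectors $x^1,\dots,x^{j_0},x$ are exchangeable, so (7), applied to these vectors, gives
$$\mathbb E\frac\zeta{1+\zeta}=\frac{\mathbb E\,\mathrm{df}(M_{j_0}+xx^\top)}{j_0+1}\le\frac r{j_0+1}+\rho\le\frac m{16N}+5\rho.$$
As $1\wedge2\zeta\le4\zeta/(1+\zeta)$, we obtain
$$\mathbb E[1\wedge\mathrm{dist}(x,E)^2]\le20\rho+\frac m{4N}+e^{-m/32}.$$
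Finally, $w$ is independent of $\varphi$. Lemma B.1 and (3), followed by Jensen's inequality and Lemma 4.1, give
$$\mathbb E\,H^2(\mathsf P_S,\mathsf P_w)\le6\,\mathbb E[1\wedge\langle\varphi,w-\bar w\rangle^2]\le6\cdot364\;\mathbb E[1\wedge\mathrm{dist}(x,E)^2].\qquad∎$$

## E Proof of the Noise-Free Guarantee

Let $\Gamma(\theta)$ have columns $\nabla\ell(\theta,Z_i)$, and define $\Gamma^\pm(\theta)$ likewise. Write $L_S$ for the average loss, and $\mathrm{tail}_q(V)=\min_{\dim F\le q}\|V\Pi_F^\perp\|_F^2$. Let $q$ be the largest integer with $3q+1\le\lfloor m/2\rfloor-1$.

Fix a supersample and a parameter $\theta$, and put $V=(\Gamma^+(\theta)-\Gamma^-(\theta))/(2n)$. Then $V(\sigma'-\sigma)=\nabla L_{S_{\sigma'}}(\theta)-\nabla L_{S_\sigma}(\theta)$. We claim that
$$\mathcal B=\{\sigma:\mathrm{tail}_q(V)>4K\|\nabla L_{S_\sigma}(\theta)\|^2\}$$
has density at most $e^{1-q/K}$. Otherwise, choose $\sigma\in\mathcal B$ with the largest gradient norm, and apply the untruncated form of Lemma C.1 to each row of $V$. This gives the contradiction
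$$\mathrm{tail}_q(V)\le K\,\mathbb E_{\sigma'\in\mathcal B}\|V(\sigma'-\sigma)\|^2\le4K\|\nabla L_{S_\sigma}(\theta)\|^2.$$

Changing the signs of columns does not change $\mathrm{tail}_q$. Take a union bound over messages and the three permutations, and apply Lemma C.2 row by row. With probability at least $1-3e^{s+1-q/K}\ge1-e^{-m/C}$, every message $W$ for $S$ satisfies
$$\mathrm{tail}_{3q+1}\big(\Gamma(\theta_W)/n\big)\le288K\|\nabla L_S(\theta_W)\|^2\le288KL^2\|\theta_W-\theta_S\|^2.$$
Also $\|\Gamma(\theta_W)-\Gamma(\theta_S)\|_F^2\le nL^2\|\theta_W-\theta_S\|^2$. Hence
$$\mathrm{tail}_{3q+1}\big(\Gamma(\theta_S)/n\big)\le CL^2\min_W\|\theta_W-\theta_S\|^2.$$

The gradient of the weighted loss at $\theta_S$ is $\Gamma(\theta_S)(w-\bar w)$. By Lemma 4.1, its expected squared norm is at most $364\,n/m$ times this tail. By strong convexity, $\|\theta_w-\theta_S\|$ is at most $1/\alpha$ times its norm. This proves Theorem 4.3. ∎

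## F Proof of the Memorization Bounds

**Part (i).** By the Eckart–Young theorem, $\mathrm{erk}(V)=\min_E\{\dim E+\|V\Pi_E^\perp\|_F^2\}$.

Let $V=(\Gamma^+(Y)-\Gamma^-(Y))/(2n)$, and let $V_t$ be its $t$-th block of rows. Then $Y_t=c_t+V_tU+\xi_t$, where $c_t$ and $V_t$ are functions of $(\tilde Z,Y_{<t})$.

Guo et al. (2005) show that, for a square-integrable $X$ and an independent standard Gaussian $\xi$,
$$I(X;X+\xi)=\tfrac12\int_0^1\mathbb E\big\|X-\mathbb E[X\mid\sqrt a\,X+\xi]\big\|^2\,da,$$
and the integrand is nonincreasing in $a$. Apply this to $X=V_tU$, conditionally on $(\tilde Z,Y_{<t})$. Conditioning on later steps only lowers the mean squared error. So with $\bar U=\mathbb E[U\mid\tilde Z,Y]$,
$$\mathbb E\|V_t(U-\bar U)\|^2\le2\,I(U;Y_t\mid\tilde Z,Y_{<t}).$$
Summing over $t$ gives $\mathbb E\|V(U-\bar U)\|^2\le2\kappa$.

Let $\nu$ be the law of $U$ given $(\tilde Z,Y)$, so that $\mathbb E\,\mathrm{KL}(\nu\|\mathrm{unif})=\kappa$. The untruncated form of Lemma C.1, applied to each row of $V$, gives
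$$\mathrm{erk}(V)\le K\big(\mathrm{KL}(\nu\|\mathrm{unif})+1\big)+K\,\mathbb E_\nu\|V(U-\bar U)\|^2.$$
Thus $\mathbb E\,\mathrm{erk}(V)\le K(3\kappa+1)$.

Up to column signs, $V$ equals $(\Gamma-\Gamma')/(2n)$. Permuting the ghost sample does not change the joint law. Lemma C.2, applied row by row, therefore gives $\mathbb E\,\mathrm{erk}(\Gamma/n)\le1+72K(3\kappa+1)$.

**Part (ii), lower bound.** Let $W$ be the output of a replay scheme. The replayed trajectory is a function of $W$ and the seeds $\omega$, and its law given $(\tilde Z,U)$ is $\mathsf P_S$. The seeds are independent of $(\tilde Z,U)$, so
$$\kappa\le I(U;W\mid\tilde Z,\omega)\le\mathrm{Ent}(W\mid\tilde Z),$$
where $\mathrm{Ent}$ is Shannon entropy. Given $\tilde Z$, the number of retained examples and the position of each take $O(\log n)$ bits apiece. So this entropy is at most $C\log n$ times the expected cost.

**Part (ii), upper bound.** Put $B=\sqrt{n(\kappa+1)}$. The scheme first draws a private run $Y\sim\mathsf P_S$, and sets $R=\mathrm{erk}(\Gamma(Y)/n)$ and $m=\lceil2\sqrt{n(R+1)}\,\rceil$.

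If $m\ge n$, it takes $w=\bar w$. Otherwise $R+1\le m/2$. It then adds $\mathbf 1$ to the subspace attaining $\mathrm{erk}$ and runs Sparsify, so that $\|\Gamma(Y)(w-\bar w)\|^2$ has conditional mean at most $364\,nR/m$.

In either case, it rounds each weight up or down to a multiple of $1/(n\lceil\Lambda\rceil)$, keeping the sum equal to one. This does not enlarge the support, and it moves $\Gamma(Y)w$ by at most $1$. From now on $w$ denotes the rounded vector, which has a prefix-free encoding of $O(m\log(n\Lambda))$ bits. Let $\delta_t$ be the blocks of $\Gamma(Y)(w-\bar w)$, and let $A=\sum_t\|\delta_t\|^2$. Part (i) and Jensen's inequality give
$$\mathbb E\,m\le CB,\qquad\mathbb E\,A\le CB,\qquad I(Y;w\mid S)\le\mathrm{Ent}(w)\le CB\log(n\Lambda).$$

Let $\xi_t$ be the noise of the private run, and let $M=\sum_t\langle\delta_t,\xi_t\rangle$. Then $\log\frac{d\mathsf P_S}{d\mathsf P_w}(Y)=A/2-M$. For each *fixed* $w$, the variable $e^{-M-A/2}$ has mean one under $\mathsf P_S$. The Donsker–Varadhan inequality therefore gives $\mathbb E[-M-A/2]\le I(Y;w\mid S)$. Writing $\mathsf R_w$ for the law of $Y$ given $(S,w)$, we obtain
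$$\mathbb E\,\mathrm{KL}(\mathsf R_w\|\mathsf P_w)=I(Y;w\mid S)+\mathbb E[A/2-M]\le2I(Y;w\mid S)+\mathbb EA\le CB\log(n\Lambda).$$

We now use the Poisson functional representation of Li and El Gamal (2018). Given i.i.d. samples from $\mathsf P$ and a law $\mathsf R\ll\mathsf P$, it selects a random index $J$ such that the $J$-th sample has law $\mathsf R$ and $\mathbb E\log J\le\mathrm{KL}(\mathsf R\|\mathsf P)+2$.

Given $(S,w)$, running the learner with weights $w$ on the public seeds produces i.i.d. samples from $\mathsf P_w$. The scheme selects $J$ with target $\mathsf R_w$. Averaging over $w$, the replayed trajectory has law exactly $\mathsf P_S$. The index takes $O(1+\log J)$ bits, so the expected cost is at most $CB\log(n\Lambda)$. ∎

## G Proof of Proposition 2.2

We take $T=1$ and use $H^2(\mathcal N(x,I),\mathcal N(x',I))=1-e^{-\|x-x'\|^2/8}$.

(a) Let $\mathcal D$ be uniform on $[d]$ with $d=n^4$, and let $g_1(z)=a\,e_z$ with $a^2=m$. With probability at least $1-n^{-2}$ the examples are distinct. The decoder that always outputs $\mathcal N(0,I)$ then has error at most $m/(8n)$. Every weighted subset of size $m$ has $\|w-\bar w\|^2\ge1/m-1/n\ge1/(2m)$, so its error is at least $1-e^{-1/16}>1/17$.

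(b) Use the same learner with $a$ large, and let the final model be the indicator that some coordinate of $Y_1$ exceeds $3a/(2n)$. On distinct examples, full-data training outputs $0$ with probability tending to one as $a\to\infty$. Every weighted subset of size $m$ has a weight of at least $2/n$. It therefore outputs $1$ with probability tending to one, uniformly in the weights.

(c) Let $\mathcal D$ be uniform on $\{0,1\}$, and let $g_1(z)=az$. The count $\sum_iZ_i$ determines $\mathsf P_S$ and takes $O(\log n)$ bits. With probability $1-2^{1-n}$, the count is neither $0$ nor $n$. Since $n$ is prime, the mean of every nonempty proper subset then differs from the full mean by at least $n^{-2}$. Taking $a$ large proves the claim. ∎
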